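\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\F{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\cM{{\mathcal M}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\abs}{abs}

\begin{document}
\title{On the threshold for strong stability\\ of ergodic iterations with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gy\"orfi, Lovas and R\'asonyi studied $d$-type Galton--Watson processes with immigration driven by a stationary and ergodic sequence, where the conditional mean matrices $M_n$ may depend on earlier offspring. They assumed that the row sums of $M_n$ are uniformly below one, and left open how to relax this condition. Under logarithmic moment assumptions, we show that all such processes with a prescribed law of $\{M_n\}$ are strongly stable if and only if an exponent $\gamma^*$, defined through a causally conditioned entropy, is negative. This exponent lies between $\gamma$ and $\gamma+\log d$, where $\gamma$ is the Lyapunov exponent, and both bounds are attained. For i.i.d.\ matrices with positive, log-integrable entries, $\gamma^*>\gamma$ unless the matrices share a positive right eigenvector. Among conditions that only confine $M_n$ to a compact set, the row sum condition is optimal up to a weighting of the types.
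\end{abstract}

\section{Introduction}

Let $\{Z_n\}_{n\in\Z}$ be a stationary and ergodic sequence in a Polish space, and put $\F_n=\sigma(Z_k:k\le n)$. For a closed set $S\subset\R^d$ containing the origin and a measurable map $F$, consider the $S$-valued iteration
\begin{equation}\label{it}
X_0(v)=v,\qquad X_{n+1}(v)=F(X_n(v),Z_{n+1}).
\end{equation}
The same recursion, started from $0$ at time $k\le0$, is the \emph{negative iteration} $X^{(k)}_n$, $n\ge k$. The following notion is due to Gy\"orfi, Lovas and R\'asonyi \cite{GLR}.

\begin{defin}
The iteration \eqref{it} is strongly stable if
\begin{itemize}
\item[(I)] $\{X_n(V^*)\}_{n\ge0}$ is stationary and ergodic for some random $V^*\in S$;
\item[(II)] $X_n(V)-X_n(V^*)\to0$ a.s.\ for every random $V\in S$.
\end{itemize}
\end{defin}

For Lipschitz maps, the usual route to stability is a negative Lyapunov exponent, see Brandt \cite{Bra}, Elton \cite{Elt} and Diaconis and Freedman \cite{DF}. Counting models typically contract only in conditional mean. Debaly and Truquet \cite[Theorem 4]{DT} treated such models when the contraction is governed by a deterministic matrix with spectral radius below one. In their Theorem 3 the coefficient is a random scalar, but the environment is independent of the noise. See also Doukhan, Neumann and Truquet \cite{DNT}. Section 2.2 of \cite{DT} explains the difficulty caused by a coefficient that depends on earlier noise. We call such dependence \emph{feedback}.

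Our main object is the model of Section 6 in \cite{GLR}. Let $\N=\{0,1,\dots\}$, $[d]=\{1,\dots,d\}$, $S=\N^d$ and
\begin{equation}\label{gw}
F(x,Z_n)=\sum_{i=1}^d\sum_{j=1}^{x_i}A_{n,j,i}+B_n,\qquad Z_n=\big((A_{n,j,i})_{j,i},B_n\big).
\end{equation}
Here $A_{n,j,i}\in\N^d$ is the offspring of the $j$th individual of type $i$, and $B_n\in\N^d$ is the immigration. The conditional law of $A_{n,j,i}$ given $\F_{n-1}$ is assumed not to depend on $j$. Independence is not assumed, even within a generation. Let $M_n$ be the matrix whose $i$th row is $\EXP\{A_{n,1,i}\mid\F_{n-1}\}$. We call \eqref{gw} a \emph{branching iteration} if, in addition,
\[
\EXP\log^+\|M_1\|<\infty,\qquad \EXP\log^+|B_1|<\infty .
\]
Throughout, states are row vectors, $|\cdot|$ is the $\ell_1$-norm, $\|\cdot\|$ is the maximal row sum, $\rho(\cdot)$ is the spectral radius and $\one=(1,\dots,1)$. Conditional expectations of nonnegative variables are used without assuming integrability.

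Proposition 5 of \cite{GLR} gives strong stability when $\|M_1\|\le\varrho<1$ a.s.\ and $\EXP|B_1|<\infty$. Remark 9 there leaves open how to reach a spectral condition in the dependent setting. In an exogenous random environment the relevant quantity is the Lyapunov exponent
\[
\gamma=\gamma(M)=\lim_n\frac1n\EXP\log\|M_1\cdots M_n\|,
\]
see Key \cite{Key} and Roitershtein \cite{Roi}. We show that, with feedback, it has to be replaced by the following one.

\begin{defin}
A mean sequence is a stationary and ergodic sequence $M=\{M_n\}_{n\in\Z}$ of nonnegative $d\times d$ matrices with $\EXP\log^+\|M_1\|<\infty$. A selection is a stationary process $\{(M_n,I_n)\}_{n\in\Z}$ with $I_n\in[d]$, whose first component has the law of $M$. Put
\[
\cH_n=\sigma(M_{k+1},I_k:k\le n),\qquad p_n(j)=\PROB\{I_n=j\mid\cH_{n-1}\}.
\]
The value of the selection is
\[
J=\EXP\log\frac{M_1(I_0,I_1)}{p_1(I_1)}=\EXP\log M_1(I_0,I_1)+H(I_1\mid\cH_0),
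\]
where $H$ is conditional entropy. The feedback exponent $\gamma^*=\gamma^*(M)\in[-\infty,\infty)$ is the supremum of $J$ over all selections.
\end{defin}

The entropy here is causally conditioned in the sense of Massey \cite{Mas} and Kramer \cite{Kra}. Conditioning on the future of $M$ as well would give a relativized pressure as in Ledrappier and Walters \cite{LW}. Causal conditioning was linked to growth rates by Permuter, Kim and Weissman \cite{PKW} and by Rivoire and Leibler \cite{RL}, who measured the value of information about an environment. In our problem the information travels from the offspring to the environment.

The main result, Theorem \ref{exact}, says that \emph{all} branching iterations with a given law of $M$ are strongly stable if and only if $\gamma^*(M)<0$. Thus no weaker hypothesis on the law of the conditional means can suffice. A particular iteration may of course be stable for other reasons.

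Section \ref{s2} proves sufficiency for general iterations, and Section \ref{s3} constructs the matching unstable processes. Section \ref{s4} compares $\gamma^*$ with $\gamma$. Section \ref{s5} finds the best condition on the range of $M_n$, when that range is compact. Finally, Section \ref{s6} deals with conditionally independent individuals.

\section{Conditionally contracting iterations}\label{s2}

Write $\abs(x)=(|x_1|,\dots,|x_d|)$. Inequalities between vectors are coordinatewise. In the next theorem $M_1$ is a function of $\{Z_k\}_{k\le0}$ and the $M_n$ are its shifts, so $M_n$ is $\F_{n-1}$-measurable.

\begin{theorem}\label{suff}
Suppose that $M$ is a mean sequence with $\gamma^*(M)<0$, that $\EXP\log^+|F(0,Z_1)|<\infty$, and that
\begin{equation}\label{C}
\EXP\{\abs(F(\xi,Z_1)-F(\eta,Z_1))\mid\F_0\}\le\abs(\xi-\eta)M_1
\end{equation}
for all $\F_0$-measurable $\xi,\eta\in S$. Then $X_0^{(-n)}$ converges a.s.\ to a vector $V^*$ satisfying (I), and (II) holds for every $\F_0$-measurable $V$. If $S$ is countable, then the iteration is strongly stable.
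\end{theorem}

For $d=1$ we have $\gamma^*=\EXP\log M_1$, so almost sure convergence survives feedback under the classical condition.

The proof rests on a dual description of $\gamma^*$. A \emph{predictor} $q$ is a continuous function of finitely many of the coordinates $M_k$, $k\le1$, and $i_k$, $k\le0$, whose values are probability vectors on $[d]$, bounded below by a positive constant. For a path $i\in[d]^\Z$, let $q_k(\cdot\mid i)$ be the value of $q$ at the sequence $(M,i)$ shifted by $k-1$. It depends only on $M_l$, $l\le k$, and $i_l$, $l<k$. For $0<\varepsilon\le1$, put
\[
g_k(i)=\log\frac{\varepsilon\vee M_k(i_{k-1},i_k)}{q_k(i_k\mid i)},\qquad G(s,t)=\max_i\sum_{k=s+1}^tg_k(i).
\]
Then every path satisfies
\begin{equation}\label{path}
\prod_{k=s+1}^tM_k(i_{k-1},i_k)\le e^{G(s,t)}\prod_{k=s+1}^tq_k(i_k\mid i).
\end{equation}

\begin{lemma}\label{dual}
Let $M$ be a mean sequence.
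\begin{itemize}
\item[(a)] Some ergodic selection has value $\gamma^*$.
\item[(b)] For every $c>\gamma^*$ there are $q$ and $\varepsilon$ such that $G(0,n)/n$ and $G(-n,0)/n$ converge a.s.\ to a constant $\beta<c$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider all laws of sequences $\{(M_n,I_n)\}$ whose first marginal is the law of $M$. They form a tight and closed, hence weakly compact, convex set. So does the subset $\cP$ of shift invariant laws. The functional
\[
f_{q,\varepsilon}(\pi)=\int g_1(I)\,d\pi
\]
is affine. It is continuous on the larger set, since $g_1$ is continuous, $|g_1|\le\mathrm{const}+\log^+\|M_1\|$, and the law of $M_1$ is fixed. We claim that
\begin{equation}\label{inf}
J(\pi)=\inf_{q,\varepsilon}f_{q,\varepsilon}(\pi),\qquad\pi\in\cP .
\end{equation}
Gibbs' inequality gives $J\le f_{q,\varepsilon}$. For the converse, fix $\delta\in(0,1)$. By martingale convergence and the density of continuous functions in $L^1$, the vector $(1-\delta)p_1+\delta\one/d$ is a limit in probability of predictors bounded below by $\delta/d$. Pass to this limit, and then let $\delta,\varepsilon\downarrow0$.

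(a) By \eqref{inf}, $J$ is upper semicontinuous, so it has a maximizer $\pi$. As $M$ is ergodic, almost every ergodic component of $\pi$ lies in $\cP$. Invariant events belong to $\cH_0$ up to null sets, so $p_1$ is also the conditional law of $I_1$ given $\cH_0$ under almost every component. Therefore $J(\pi)$ is the average of the values of the components, and almost all of them are maximizers.

(b) We use the standard separation proof of the minimax theorem. By \eqref{inf}, the open sets $\{f_{q,\varepsilon}<c\}$ cover $\cP$. Take a finite subcover with predictors $q^1,\dots,q^r$, and let $\varepsilon$ be the smallest parameter that occurs. The compact convex set
\[
\{(f_{q^1,\varepsilon}(\pi),\dots,f_{q^r,\varepsilon}(\pi)):\pi\in\cP\}
\]
is disjoint from $[c,\infty)^r$. Hence there is a probability vector $\alpha$ with $\sum_l\alpha_lf_{q^l,\varepsilon}<c$ on $\cP$. By convexity of $-\log$, the predictor $q=\sum_l\alpha_lq^l$ satisfies $f_{q,\varepsilon}<c$ on $\cP$.

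For this $q$, the array $G$ is stationary, subadditive and integrable. By Kingman's theorem \cite{Kin}, both sequences in (b) converge a.s.\ to $\beta=\inf_n\EXP G(0,n)/n$. Choose measurably a path $I^{(n)}$ attaining $G(0,n)$. Let $\pi_n$ be the average of the laws of the shifts of $(M,I^{(n)})$ by $0,\dots,n-1$. Then $f_{q,\varepsilon}(\pi_n)=\EXP G(0,n)/n\ge\beta$. Any weak limit point $\pi$ of $\{\pi_n\}$ belongs to $\cP$, so $\beta\le f_{q,\varepsilon}(\pi)<c$.
\end{proof}

The next step is a betting argument in the spirit of Kelly \cite{Kel}: the predictor distributes a unit of capital among the ancestral lines of types.

\begin{lemma}\label{bet}
Let $M_k$ be $\F_{k-1}$-measurable, and let $D_s,\dots,D_t$ be adapted nonnegative vectors with $\EXP\{D_k\mid\F_{k-1}\}\le D_{k-1}M_k$ for $s<k\le t$. For any $q$ and $\varepsilon$, there is a variable $W\ge0$ such that $\EXP W\le1$ and
\[
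|D_t|\le|D_s|\,W e^{G(s,t)}\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Put $\xi_k(j)=D_k(j)/(D_{k-1}M_k)(j)$, with $0/0=0$. The numerator vanishes a.s.\ where the denominator does, and $\EXP\{\xi_k(j)\mid\F_{k-1}\}\le1$. Iterating $D_k(j)=\sum_iD_{k-1}(i)M_k(i,j)\xi_k(j)$ gives
\[
|D_t|=\sum_{i_s,\dots,i_t}D_s(i_s)\prod_{k=s+1}^tM_k(i_{k-1},i_k)\xi_k(i_k).
\]
Extend each path by $i_k=1$ outside $[s,t]$. By \eqref{path}, the asserted bound holds with
\[
W=\sum_{i_s,\dots,i_t}\frac{D_s(i_s)}{|D_s|}\prod_{k=s+1}^tq_k(i_k\mid i)\xi_k(i_k).
\]
For fixed $i_s,\dots,i_{k-1}$, the probability vector $q_k(\cdot\mid i)$ is $\F_{k-1}$-measurable. Thus $\EXP\{\sum_jq_k(j\mid i)\xi_k(j)\mid\F_{k-1}\}\le1$. Applying this for $k=t,t-1,\dots,s+1$ yields $\EXP W\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Take $q$ and $\varepsilon$ from Lemma \ref{dual} with $c=0$. By \eqref{C} and stationarity, Lemma \ref{bet} applies to $D_k=\abs(X_k^{(-n-1)}-X_k^{(-n)})$, $-n\le k\le0$. Therefore
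\[
|X_0^{(-n-1)}-X_0^{(-n)}|\le|F(0,Z_{-n})|\,W_ne^{G(-n,0)},\qquad\EXP W_n\le1 .
\]
By the Borel--Cantelli lemma, a.s.\ $W_n\le n^2$ for large $n$, and $\log^+|F(0,Z_{-n})|=o(n)$. Since $\beta<0$, the right-hand side is a.s.\ summable. Hence $X_0^{(-n)}$ has an $\F_0$-measurable limit $V^*\in S$.

Condition \eqref{C} implies that $X_1^{(-n)}=F(X_0^{(-n)},Z_1)\to F(V^*,Z_1)$ in probability. So $F(V^*,Z_1)$ is the shift of $V^*$, and (I) follows.

For an $\F_0$-measurable $V$, apply Lemma \ref{bet} to $D_k=\abs(X_k(V)-X_k(V^*))$, $0\le k\le n$. In the same way, a.s.\ for large $n$,
\[
|X_n(V)-X_n(V^*)|\le|V-V^*|\,n^2e^{G(0,n)}\to0 .
\]
If $S$ is countable, the convergence holds outside one null set for all constant initial values. It then holds for every random $V$.
\end{proof}

\section{Multi-type branching with feedback}\label{s3}

\begin{theorem}\label{exact}
Let $M$ be a mean sequence, and consider the branching iterations whose sequence of conditional mean matrices has the law of $M$.
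\begin{itemize}
\item[(a)] If $\gamma^*<0$, then all of them are strongly stable.
\item[(b)] If $\gamma^*>0$, then one of them, with $B_n=\one$, satisfies
\[
\liminf_n\frac1n\log|X_n(0)|\ge\gamma^*\quad\text{a.s.}
\]
\item[(c)] If $\gamma^*=0$, then for one of them, with i.i.d.\ immigration, the sequence $\{X_n(0)\}$ is not tight.
\end{itemize}
In the examples of (b) and (c), no initial vector makes the process stationary.
\end{theorem}

\begin{proof}
For $x,y\in\N^d$,
\[
\abs(F(x,Z_1)-F(y,Z_1))\le\sum_{i=1}^d\ \sum_{x_i\wedge y_i<j\le x_i\vee y_i}A_{1,j,i}.
\]
The conditional mean of the right-hand side is $\abs(x-y)M_1$. As $S$ is countable, \eqref{C} holds, and Theorem \ref{suff} gives (a). The last assertion follows from (b), (c) and $X_n(V)\ge X_n(0)$.

\emph{Construction.} Suppose that $\gamma^*\ge0$, and take an ergodic selection $(M,I)$ of value $\gamma^*$. We concentrate the births of generation $n$ on type $I_n$ without changing their conditional mean. Put
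\[
L_n(i,l)=\begin{cases}M_n(i,l)\,\mathbb I_{\{I_n=l\}}/p_n(l),&\text{if }p_n(l)>0,\\ M_n(i,l),&\text{if }p_n(l)=0.\end{cases}
\]
Then $L_n$ is $\cH_n$-measurable and $\EXP\{L_n\mid\cH_{n-1}\}=M_n$. The variables
\[
a_n=L_n(I_{n-1},I_n)=M_n(I_{n-1},I_n)/p_n(I_n)
\]
are a.s.\ positive, and $\log a_n$ is integrable with mean $\gamma^*$.

The filtration in the model is generated by $Z$ itself, so we must also make $M_{n+1}$ readable from $Z_n$. Fix a Borel injection $\varphi$ from the matrices into $(0,1)$, and put $\theta_n=\varphi(M_{n+1})$. Let $\nu(a,\theta)$ be the law of a variable that is Poisson$(a)$ with probability $1-\theta$, and twice a Poisson$(a/2)$ variable with probability $\theta$. It has mean $a$ and variance $(1+\theta)a\le2a$.

Take an array $U_n(j,i,l)$ of independent uniform variables, independent of $(M,I)$. Define the $l$th coordinate $A_{n,j,i}(l)$ as the $U_n(j,i,l)$-quantile of $\nu(L_n(i,l),\theta_n)$. Let $\{B_n\}$ be i.i.d.\ and independent of $(M,I,U)$; its law is chosen below. The product of an ergodic process with an i.i.d.\ process is ergodic, so $(M,I,U,B)$ and its factor $Z$ are stationary and ergodic.

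Let $\mathcal G_n=\cH_n\vee\sigma(U_k,B_k:k\le n)$. Then $\F_n\subset\mathcal G_n$ and
\[
\EXP\{A_{n,j,i}(l)\mid\mathcal G_{n-1}\}=\EXP\{L_n(i,l)\mid\cH_{n-1}\}=M_n(i,l).
\]
The empirical mean and variance of $A_{n-1,j,i}(l)$ over $j$ converge a.s.\ to $L_{n-1}(i,l)$ and $(1+\theta_{n-1})L_{n-1}(i,l)$. Since $L_{n-1}\ne0$, these limits determine $\theta_{n-1}$, and hence $M_n$. Thus $M_n$ is $\F_{n-1}$-measurable, and it is the conditional mean matrix given $\F_{n-1}$. By symmetry, the conditional law of $A_{n,j,i}$ does not depend on $j$.

\emph{A line of descent.} For a time $s$ and an integer $b\ge1$, define
\[
Y^{s,b}_s=b,\qquad Y^{s,b}_n=\sum_{j=1}^{Y^{s,b}_{n-1}}A_{n,j,I_{n-1}}(I_n),\quad n>s.
\]
By induction, a population with at least $b$ individuals of type $I_s$ at time $s$ has at least $Y^{s,b}_n$ individuals of type $I_n$ at time $n$. Put $\Pi(s,n)=a_{s+1}\cdots a_n$. Given $(M,I,B)$, the process $Y^{s,b}$ is a single-type branching process in a varying environment. So $Y^{s,b}_n/(b\,\Pi(s,n))$ is a martingale with mean one, and summing the variances of its increments gives
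\begin{equation}\label{var}
\mathrm{Var}\left(\frac{Y^{s,b}_n}{b\,\Pi(s,n)}\,\Big|\,M,I,B\right)\le\frac2b\sum_{k=s+1}^n\frac1{\Pi(s,k)} .
\end{equation}

(b) Take $B_n=\one$. By the ergodic theorem, $n^{-1}\log\Pi(s,n)\to\gamma^*>0$ a.s., so the bound \eqref{var} stays finite as $n\to\infty$. The martingale limit therefore has conditional mean one, and the event
\[
E_s=\{n^{-1}\log Y^{s,1}_n\to\gamma^*\}
\]
has positive probability. The events $E_s$ are shifts of each other. By ergodicity, a.s.\ $E_s$ occurs for some $s\ge1$. Since $X_s(0)\ge\one$, we obtain (b).

(c) Now $\log\Pi(-n,0)=o(n)$ a.s., whence
\[
R_n:=\max_{-n\le k\le0}|\log\Pi(-n,k)|=o(n)\quad\text{a.s.}
\]
By Egorov's theorem there are constants $r_n\ge\sqrt n$ with $r_n=o(n)$, and an event $\Omega_1\in\sigma(M,I)$ of probability at least $1/2$, on which $R_n\le r_n$ for all large $n$.

The finite function $N(x)=\#\{n\ge1:2r_n\le x\}$ satisfies $N(x)/x\to\infty$. Choose increasing numbers $x_m\ge1$ with $N(x_m)\ge2^mx_m$, $m\ge1$. Let $\zeta$ equal $x_m$ with probability $2^{-m}/x_m$, and $0$ otherwise. Then
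\[
\EXP\zeta=1,\qquad\sum_n\PROB\{\zeta\ge2r_n\}=\EXP N(\zeta)=\infty .
\]
Put $B_n=\lceil e^{\zeta_n}\rceil\one$, where the $\zeta_n$ are independent copies of $\zeta$. Thus $\EXP\log^+|B_1|<\infty$.

By the second Borel--Cantelli lemma, a.s.\ $b_n:=\lceil e^{\zeta_{-n}}\rceil\ge e^{2r_n}$ for infinitely many $n$. On $\Omega_1$, for large such $n$, the conditional mean of $Y_0^{-n,b_n}$ is at least $e^{r_n}$, while the bound \eqref{var} is at most $2ne^{-r_n}\to0$. As $|X_0^{(-n-1)}|\ge Y_0^{-n,b_n}$, Chebyshev's inequality shows that $\sup_n|X_0^{(-n)}|=\infty$ a.s.\ on $\Omega_1$. Finally, $X_0^{(-n)}$ is nondecreasing in $n$ and has the law of $X_n(0)$. Hence $\{X_n(0)\}$ is not tight.
\end{proof}

\section{Comparison with the Lyapunov exponent}\label{s4}

If the entries of $M_1$ are a.s.\ positive, let $u_n$ be the limit, as $k\to\infty$, of the column vectors $M_{n+1}\cdots M_k\one^T$, normalized to have sum one. Its existence is recalled in the proof below. The number $u_n(i)$ is the relative value of type $i$ in the environment after time $n$.

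\begin{theorem}\label{gap}
Let $M$ be a mean sequence.
\begin{itemize}
\item[(a)] $\gamma\le\gamma^*\le\gamma+\log d$.
\item[(b)] Suppose that $\EXP|\log M_1(i,j)|<\infty$ for all $i,j$. Then $\gamma^*=\gamma$ if and only if $u_0$ is a.s.\ a function of $\{M_k\}_{k\le0}$.
\item[(c)] If, in addition, the $M_n$ are i.i.d., then $\gamma^*=\gamma$ if and only if some fixed positive vector is a.s.\ a right eigenvector of $M_1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Summing \eqref{path} over $i_1,\dots,i_n$ gives $\|M_1\cdots M_n\|\le e^{G(0,n)}$. Lemma \ref{dual} then yields $\gamma\le\gamma^*$. For any selection,
\[
n\,\EXP\log M_1(I_0,I_1)=\EXP\log\prod_{k=1}^nM_k(I_{k-1},I_k)\le\EXP\log\|M_1\cdots M_n\|,
\]
and the entropy is at most $\log d$. This proves the upper bound.

(b) By Birkhoff's theorem \cite{Bir}, a positive matrix maps the positive cone onto a set of finite diameter in Hilbert's projective metric, and contracts this metric by a factor less than one. By ergodicity, the products of these factors tend to zero. So $u_n$ exists, is positive, and does not change if $\one^T$ is replaced by another positive vector. Likewise, the normalized row vectors $\one M_k\cdots M_n$ have a positive limit $\ell_n$ as $k\to-\infty$. We have
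\[
M_nu_n=\lambda_nu_{n-1},\qquad \ell_{n-1}M_n\ \text{is proportional to}\ \ell_n,
\]
with scalars $\lambda_n>0$.

The coordinates of $M_nu_n$ lie between the smallest and the largest entry of $M_n$. Hence $\log\lambda_n$ and $\log u_n(i)$ are integrable. From $M_1\cdots M_nu_n=\lambda_1\cdots\lambda_nu_0$ we get $\gamma=\EXP\log\lambda_1$. Introduce the stochastic matrices
\[
Q_n(i,j)=\frac{M_n(i,j)u_n(j)}{\lambda_nu_{n-1}(i)} .
\]
For any selection, $\EXP\log u_0(I_0)=\EXP\log u_1(I_1)$, so
\begin{equation}\label{kl}
J=\gamma+\EXP\log\frac{Q_1(I_0,I_1)}{p_1(I_1)} .
\end{equation}
Suppose that $u_0$ is a function of $\{M_k\}_{k\le0}$. Then $Q_1(I_0,\cdot)$ is $\cH_0$-measurable, and Gibbs' inequality gives $J\le\gamma$. Thus $\gamma^*=\gamma$.

Conversely, suppose that $\gamma^*=\gamma$. The probability vectors $\mu_n$ with $\mu_n(i)$ proportional to $\ell_n(i)u_n(i)$ satisfy $\mu_{n-1}Q_n=\mu_n$. Given $M$, let $I$ be the Markov chain with marginals $\mu_n$ and transition matrices $Q_n$. This is a selection. For it, the last term of \eqref{kl} is the expected Kullback--Leibler divergence of $Q_1(I_0,\cdot)$ from $p_1$. It must vanish, so $Q_1(I_0,\cdot)=p_1$ a.s. Since $u_1(j)$ is proportional to $Q_1(I_0,j)/M_1(I_0,j)$, there is a measurable $h$ with
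\begin{equation}\label{h}
u_1=h\big(\{M_k\}_{k\le1},\{I_k\}_{k\le0}\big)\quad\text{a.s.}
\end{equation}

It remains to remove the dependence on $I$. The backward transition probabilities of the chain are
\[
\PROB\{I_{n-1}=i\mid I_n=j,M\}=\frac{\ell_{n-1}(i)M_n(i,j)}{(\ell_{n-1}M_n)(j)},
\]
and these involve only $\{M_k\}_{k\le n}$. Given $M$, the event $\{I_0=1\}$ has positive probability. Conditionally on $M$ and this event, the law of $\{I_k\}_{k\le0}$ depends only on $\{M_k\}_{k\le0}$. Integrating \eqref{h} with respect to this law expresses $u_1$ as a function of $\{M_k\}_{k\le1}$, as required.

(c) Here $u_0$ is independent of $\{M_k\}_{k\le0}$, so it is a function of them exactly when it is constant. A constant $u_0$ is an eigenvector of $M_1$, by $M_1u_1=\lambda_1u_0$. Conversely, a common positive eigenvector, once normalized, equals $u_0$.
\end{proof}

Multiplying all the matrices by $t>0$ adds $\log t$ to both exponents. Theorems \ref{exact} and \ref{gap} therefore show that the failure of the Lyapunov criterion is typical.

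\begin{corollary}
Let the $M_n$ be i.i.d., with positive, log-integrable entries and no common positive right eigenvector. Then the interval $(e^{-\gamma^*},e^{-\gamma})$ is nonempty. For every $t$ in it, $\{tM_n\}$ has a negative Lyapunov exponent, and it has the law of the mean matrices of a branching iteration that grows exponentially a.s.
\end{corollary}

\begin{example}\label{ex1}
The upper bound in Theorem \ref{gap}(a) is attained. Let $d\ge2$, let $m\ge1$ be an integer, and let the $I_n$ be independent and uniform on $[d]$. At time $n$, each individual of type $I_{n-1}$ has $m$ children of type $I_n$, and the others have none. Put $B_n=\one$. With $e_i$ denoting the unit row vectors,
\[
M_n=\frac md\,e_{I_{n-1}}^T\one,\qquad M_1\cdots M_n=\Big(\frac md\Big)^ne_{I_0}^T\one .
\]
The $M_n$ are i.i.d. Their column sums, $\rho(M_n)$, $\rho(\EXP M_n)$ and $e^\gamma$ all equal $m/d$. The selection $I$ has value $\log m$, so $\gamma^*=\gamma+\log d$.

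The number of individuals of type $I_n$ in $X_n(0)$ is $1+m+\dots+m^{n-1}$. For $2\le m<d$, the population thus grows exponentially, although every product of mean matrices decays exponentially. For $m=1$ it grows linearly and $\gamma=-\log d$. Hence the sufficient condition $\gamma<-\log d$, which follows from Theorems \ref{exact} and \ref{gap}, cannot be relaxed even to $\gamma\le-\log d$.
\end{example}

\section{Conditions on the range of the means}\label{s5}

The hypothesis of \cite[Proposition 5]{GLR} restricts only the possible values of $M_n$. It is the case $w=\one^T$ of (ii) below.

\begin{theorem}\label{range}
For a nonempty compact set $\cM$ of nonnegative $d\times d$ matrices, the following are equivalent.
\begin{itemize}
\item[(i)] Every branching iteration with $M_1\in\cM$ a.s.\ is strongly stable.
\item[(ii)] There are a positive column vector $w$ and $0<\varrho<1$ such that $Aw\le\varrho w$ for all $A\in\cM$.
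\end{itemize}
\end{theorem}

The link between (ii) and matrices assembled from rows of different members of $\cM$ is known in control theory, see Blondel and Nesterov \cite{BN} and Knorn, Mason and Shorten \cite{KMS}. A loss of a factor $d$ also appears in the bounds of \cite{BN} for the joint spectral radius. We include the short algebraic step.

\begin{proof}
Assume (ii). For any selection, stationarity and Jensen's inequality give
\[
J=\EXP\log\frac{M_1(I_0,I_1)w(I_1)}{p_1(I_1)w(I_0)}\le\log\EXP\frac{(M_1w)(I_0)}{w(I_0)}\le\log\varrho .
\]
So Theorem \ref{exact}(a) yields (i).

Assume that (ii) fails, and let $0<\varepsilon<1$. On the simplex of probability column vectors, define
\[
\Psi(w)(i)=\max_{A\in\cM}(Aw)(i)+\varepsilon .
\]
Brouwer's theorem, applied to $\Psi/|\Psi|$, gives a positive $w$ with $\Psi(w)=rw$. If $r\le1$, then $Aw\le(1-\varepsilon)w$ for all $A\in\cM$, which is excluded. So $r>1$, and the matrix $R_\varepsilon$ formed by the maximizing rows satisfies $\rho(R_\varepsilon+\varepsilon\one^T\one)=r>1$. Let $\varepsilon\to0$ and use compactness. We obtain $A^{(1)},\dots,A^{(d)}\in\cM$ such that $R(i,j)=A^{(i)}(i,j)$ satisfies $\rho(R)\ge1$.

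Choose an irreducible principal submatrix of $R$ with spectral radius $\rho(R)$, and let $z$ be its positive right eigenvector. On its index set, let $I$ be the stationary Markov chain with transition probabilities $R(i,j)z(j)/(\rho(R)z(i))$. Put $M_n=A^{(I_{n-1})}$. This is a mean sequence in $\cM$, and $(M,I)$ is a selection with
\[
J=\EXP\log\frac{\rho(R)z(I_0)}{z(I_1)}=\log\rho(R)\ge0 .
\]
By Theorem \ref{exact}(b) and (c), statement (i) fails.
\end{proof}

\begin{remark}
If $M_1\le\bar M$ entrywise for a deterministic $\bar M$ with $\rho(\bar M)<1$, then (ii) holds for the matrices below $\bar M$, with $w=\sum_{k\ge0}\bar M^k\one^T$. So the spectral condition in Remark 9 of \cite{GLR} is sufficient in this dominated form, in line with \cite[Theorem 4]{DT}. By Example \ref{ex1}, it is not sufficient when imposed on $M_1$ or on $\EXP M_1$.
\end{remark}

\begin{remark}
Under (ii) and $\EXP|B_1|<\infty$, we have $\EXP\{X_0^{(-n)}w\}\le\EXP\{B_1w\}/(1-\varrho)$. Then $V^*$ is integrable, and the strong law of large numbers follows from (I) and (II).

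With feedback, integrability does not follow from the exponential decay of $\EXP\{M_1\cdots M_n\}$, even for $d=1$. Let the $\xi_n\in\{0,1\}$ be independent fair coins, and put $A_{n,j,1}=3\xi_{n-1}\xi_n$ and $B_n=1+\xi_n$. Then $M_n=\frac32\xi_{n-1}$, so $\EXP\{M_1\cdots M_n\}=(3/4)^n$ and $\gamma^*=-\infty$. However, $V^*\ge3^n$ on the event $\{\xi_{-n}=\dots=\xi_0=1\}$, which gives $\EXP V^*=\infty$. Thus the law of large numbers asserted in Remark 4 of \cite{GLR} needs a further hypothesis.
\end{remark}

\section{Conditionally independent individuals}\label{s6}

The processes built in Theorem \ref{exact} use a shock shared by a whole generation. Without such shocks, a negative Lyapunov exponent prevents explosion, but it still does not guarantee strong stability.

\begin{theorem}\label{ind}
Consider a branching iteration in which the vectors $A_{1,j,i}$, $j\ge1$, $i\in[d]$, are conditionally independent given $\F_0$. If $\gamma<0$, then (I) holds. If moreover $\PROB\{A_{1,1,i}=0\mid\F_0\}>0$ a.s.\ for every $i$, then the iteration is strongly stable.
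\end{theorem}

\begin{proof}
For an integer $K\ge1$, put
\[
\widehat M_{n,K}(i,l)=\sup_{k\ge K}\frac1k\sum_{j=1}^kA_{n,j,i}(l).
\]
By the conditional strong law, $\widehat M_{n,K}\downarrow M_n$ a.s.\ as $K\to\infty$. The maximal ergodic inequality, applied conditionally, gives
\[
\PROB\{\widehat M_{n,1}(i,l)>tM_n(i,l)\mid\F_{n-1}\}\le1/t ,
\]
so $\EXP\log^+\|\widehat M_{1,1}\|<\infty$. Choose $r$ with $\EXP\log\|M_1\cdots M_r\|<0$. By monotone convergence, the same inequality holds for $\widehat M_n:=\widehat M_{n,K}$ if $K$ is large. Hence $\gamma(\widehat M)<0$. Adding $K$ individuals of each type shows that
\[
F(x,Z_n)\le x\widehat M_n+\widehat B_n,\qquad \widehat B_n=K\one\widehat M_n+B_n .
\]
As in Brandt \cite{Bra}, the series $Y_n=\sum_{k\le n}\widehat B_k\widehat M_{k+1}\cdots\widehat M_n$ converges a.s., because the products decay exponentially and $\log^+|\widehat B_{-k}|=o(k)$. It defines a stationary and ergodic process, and
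\[
X_0^{(-n)}\le Y_0,\qquad X_n(v)\le Y_n+v\widehat M_1\cdots\widehat M_n .
\]
The nondecreasing integer sequence $X_0^{(-n)}$ is therefore eventually constant. Its limit $V^*$ satisfies (I).

Now put $\delta_n=\min_i\PROB\{A_{n+1,1,i}=0\mid\F_n\}$, and fix $v\in\N^d$. Choose $N$ and $\delta>0$ with $\PROB\{|Y_0|\le N,\ \delta_0\ge\delta\}>0$. By ergodicity, a.s.\ $|X_n(v)|\le N+1$ and $\delta_n\ge\delta$ for infinitely many $n$. At each such time, the conditional probability that all the individuals in $X_n(v)$ are childless is at least $\delta^{N+1}$. By L\'evy's conditional Borel--Cantelli lemma, this a.s.\ happens for some $n$. Then $X_{n+1}(v)=B_{n+1}=X_{n+1}(0)$, and the two processes agree from then on. There are countably many $v$, so (II) follows.
\end{proof}

\begin{example}
Let $d\ge2$, let the $T_{n,j}$ be independent and uniform on $[d]$, and put $I_n=T_{n,1}$. At time $n$, the $j$th individual of type $I_{n-1}$ has one child, of type $T_{n,j}$. The other types have no children, and $B_n=0$. The individuals are conditionally independent. The mean matrices are those of Example \ref{ex1} with $m=1$, so $\gamma=-\log d$. However,
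\[
X_n(0)=0,\qquad X_n(e_{I_0})=e_{I_n}
\]
are two stationary and ergodic solutions that never meet, and (II) fails. The last hypothesis of Theorem \ref{ind} therefore cannot be dropped. Moreover, the constant in the condition $\gamma<-\log d$ is the best possible even for conditionally independent individuals.
\end{example}

\end{document}
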